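# Universally Consistent Q-learning for Average Reward Stochastic Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** A player faces an arbitrary opponent in an unknown average reward stochastic game, and wishes to earn more than the value when the opponent's empirical play allows it. Mannor and Shimkin formalized this goal as the convex Bayes envelope, and Mannor (2004) asked for a simple algorithm of the Q-learning type for the problem. We give two. The first attains the envelope in every finite game, stores $O(SA)$ numbers, and never observes the opponent's actions. The second observes them, assumes a recurrent state, and has regret $\tilde O(\sqrt n)$ after $n$ stages, which is optimal in $n$ up to logarithms. Neither assumes anything about how often the opponent plays an action. We also show that relative Q-learning can fail when all actions are played comparatively often, and give a variant for which infinitely often suffices.

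## 1 Introduction

In a repeated matrix game, a player can asymptotically earn the best response payoff against the empirical frequencies of the opponent's actions, whatever the opponent does [Han57]. This property is called universal consistency. Mannor and Shimkin [MS03] studied it in stochastic games (SGs). They showed that the best response payoff against the opponent's empirical stationary strategy is not attainable in general, but that its lower convex hull, the *convex Bayes envelope*, is. Their strategy rests on Blackwell approachability. It requires a known model, observed actions and a recurrence condition, and it repeatedly solves auxiliary SGs.

Mannor [Man04] introduced two Q-learning algorithms for average reward zero-sum SGs and left two difficulties open. The first is that the analysis needs every action pair to be played a positive fraction of the time in every state, which the opponent can prevent. The second is to find a simple Q-learning algorithm that is universally consistent. He pointed out that stochastic approximation may be of no help here, since the opponent need not be stationary.

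Later work on learning against an arbitrary opponent has mostly used other benchmarks. The value of an average reward game is attained by the model-based algorithm of [WHL17] and by the model-free algorithm of [CGG23]; see [TWYS21] for episodic games. For episodic games, [LLZR26, LLRZ26] attain the value of the game in which the opponent is confined to the mixed actions he actually used. These benchmarks do not yield universal consistency even with one state. If the opponent in matching pennies deterministically plays heads on nine stages out of ten, they equal $1/2$, while the Bayes envelope equals $9/10$. Learning algorithms for approachability [KBJ17, YTZS21] are given their target set, whereas the envelope depends on the unknown model. We know of no earlier model-free algorithm that attains it.

We resolve both difficulties. Let $S$ be the number of states, and let $A$ and $B$ be the numbers of actions of the learner and of the opponent.

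1. One algorithm, which knows only $S$ and $A$, attains the convex Bayes envelope in **every** finite SG. It sees only the states and its own actions and rewards. It also exploits any state-by-state convex restriction that the opponent happens to obey.
2. Under the recurrence assumption of [Man04], a second model-free algorithm has regret $\tilde O(\sqrt n)$ with respect to the envelope, with a polynomial coefficient.
3. Under the same assumption, the optimal Q-vector can be learned off-policy on the conditions that suffice for discounted Q-learning [Tsi94]. A new algorithm is needed, since Theorem 1 of [Man04] is false as stated.

The main idea is that the learner need not track a best response to the opponent's changing frequencies. Its value estimate only decreases. Each decrease is caused by some mixed action of the opponent, and monotonicity keeps the resulting Bellman inequality true from then on. These mixed actions form a stationary strategy. We show that the learner's temporal difference pays for a best response to this strategy, after its component at the current state is replaced by what the opponent is now doing there. Summing over time decomposes the empirical frequencies in the way that the convex hull requires.

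Section 2 defines the model and the envelope. Sections 3 and 4 present the two universally consistent algorithms. Section 5 treats off-policy convergence, and Section 6 lists what remains open. The proofs for Sections 3 and 4 are in the appendix.

## 2 Model and Preliminaries

We describe the game, state a recurrence assumption that is used for some of the results, and define the envelope.

### 2.1 Model

The learner P1 and the opponent P2 have finite action sets $\mathcal A$ and $\mathcal B$, and the state set $\mathcal S$ is finite. At stage $t$, in state $s_t$, they simultaneously choose $a_t$ and $b_t$. Write $i_t=(s_t,a_t,b_t)$. A reward $r_t\in[0,1]$ and the next state are then drawn from a law that depends only on the triplet $i_t$. The mean reward is $r(i_t)$ and the transition law is $P(\cdot|i_t)$. P1 knows neither. P2 may use any history-dependent strategy.

Let $\hat r_n=\frac1n\sum_{t\le n}r_t$, and let $\pi_n(s,b)$ be the fraction of the first $n$ stages in which $(s_t,b_t)=(s,b)$.

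For $h\in\mathbb R^{\mathcal S}$ write $Ph(i)=\sum_{s'}P(s'|i)h(s')$ and $\mathrm{sp}(h)=\max h-\min h$. Functions of actions are extended linearly to mixed actions. The unit mass on $b$ is $e_b$, and $\mathrm{val}$ is the value of a matrix game in which P1 maximizes. A stationary strategy of P2 is an element $y\in\Delta(\mathcal B)^{\mathcal S}$. It defines the best response operator
$$T_yh(s)=\max_a\,(r+Ph)(s,a,y(s)).$$

### 2.2 A Recurrence Assumption

The following is a quantitative form of Assumption 1 of [Man04]. It is in force only where stated.

**Assumption 1 (Recurrent State)** *There are a state $s^*$ and a number $H\ge1$ such that, from every state and under every pair of stationary strategies, the expected time until the next visit to $s^*$ is at most $H$.*

Let $P^\circ h$ be defined like $Ph$, with the term $s'=s^*$ omitted. Under Assumption 1 the maximal expected hitting times $\tau(s)\le H$ satisfy $\tau(s)=1+\max_{a,b}P^\circ\tau(s,a,b)$ [BT96]. The equation
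$$h^*(s)+v=\mathrm{val}\,(r+Ph^*)(s,\cdot,\cdot),\qquad h^*(s^*)=0, \tag{2.1}$$
has a unique solution, and $v$ is the value of the game (see [Man04]). The optimal Q-vector is $Q^*=r+Ph^*$.

### 2.3 Bayes Envelopes - Background

Let $g(y)$ be P1's optimal average reward against the stationary strategy $y$, from the worst initial state. For $C>0$ let
$$g_C(y)=\max_{\mathrm{sp}(\psi)\le C}\ \min_s\,(T_y\psi-\psi)(s). \tag{2.2}$$
Each $g_C$ is continuous, and $0\le g_C\le g\le1$. Moreover $g_C\uparrow g$ as $C\to\infty$. Indeed, if $V$ is the optimal $\gamma$-discounted total reward against $y$ and $\psi=\gamma V$, then $T_y\psi-\psi=(1-\gamma)V$, which tends to the optimal average reward as $\gamma\to1$.

Under Assumption 1 there is a vector $h^y$ with $T_yh^y=h^y+g(y)$ and $h^y(s^*)=0$. Its entries are expected sums of $r_t-g(y)$ until $s^*$ is reached, so they lie in $[-g(y)H,(1-g(y))H]$. Hence $g=g_H$.

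A strategy $y$ is *compatible* with $\pi\in\Delta(\mathcal S\times\mathcal B)$ if $\pi(s,\cdot)$ is a multiple of $y(s)$ for every $s$. The empirical Bayes envelope is
$$r^*(\pi)=\min\{g(y):y\text{ is compatible with }\pi\}.$$
The *convex Bayes envelope* $r^c$ is the largest convex function on $\Delta(\mathcal S\times\mathcal B)$ that lies below $r^*$. With one state, it is Hannan's benchmark. Under Assumption 1 it is at least $v$, and in irreducible games it exceeds $v$ whenever P2's frequencies deviate from worst-case play [MS03].

Both algorithms rely on the next two observations.

**Lemma 1.** *Let $y_1,\dots,y_n$ be stationary strategies such that*
$$\sum_{t\le n:\,s_t=s}y_t(s)=\sum_{t\le n:\,s_t=s}e_{b_t}\quad\text{for every } s. \tag{2.3}$$
*Then $\frac1n\sum_tg(y_t)\ge r^c(\pi_n)$.*

*Proof.* Let $\mu_t\in\Delta(\mathcal S\times\mathcal B)$ equal $y_t(s_t)$ at the state $s_t$ and vanish elsewhere. Then $y_t$ is compatible with $\mu_t$, so $g(y_t)\ge r^c(\mu_t)$. By (2.3) the mean of the $\mu_t$ is $\pi_n$. $\square$

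**Lemma 2.** *If the state $\sigma$ minimizes $h-\psi$, then $(T_y\psi-\psi)(\sigma)\le(T_yh-h)(\sigma)$.*

*Proof.* With $c=(h-\psi)(\sigma)$ we have $h\ge\psi+c$, and so $T_yh\ge T_y\psi+c$. $\square$

## 3 Monotone Relative Q-learning

The first algorithm runs a bandit algorithm in each state, as in V-learning [BJY20, TWYS21, CGG23]. Its batched, decreasing updates follow delayed Q-learning [SLW+06], and it truncates the span as in [FPLO18].

The inputs are a horizon $n$, a confidence level $\delta\le1/2$ and a number $C\ge1$. Set
$$\iota=\ln\frac{2An}{\delta},\qquad \varepsilon=\Big(\frac{C^3SA\iota}{n}\Big)^{1/4},\qquad\lambda=\frac\varepsilon C,\qquad m=\Big\lceil\frac{C^2A\iota}{\varepsilon^2}\Big\rceil .$$
We assume $\varepsilon\le1$. Otherwise P1 may play arbitrarily, and the bound below is trivial.

The visits to each state are divided into consecutive *batches* of $m$ visits. Every batch uses a fresh copy of Exp3.P [ACFS02], tuned for $m$ rounds and failure probability $\delta/(2n)$. This copy keeps one importance-weighted score $Q(s,a)$ for each action, and plays a Boltzmann distribution mixed with the uniform one. P1 also keeps a vector $h$, initially zero. Stage $t$ has two steps.

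1. Draw $a_t$ from the copy at $s_t$, and form the target $X_t=r_t+h(s_{t+1})$. Give the copy the payoff $(X_t-\min h)/(C+1)\in[0,1]$.
2. If this stage completes a batch, let $w$ be $12\varepsilon$ plus the mean target of the batch, and set
$$h(s_t)\leftarrow\min\Big\{h(s_t),\ \frac{w-1}{1+\lambda}\Big\},\qquad\text{then}\qquad h(s)\leftarrow\min\{h(s),\ C+\min h\}\ \text{ for all } s. \tag{3.4}$$

The new value in (3.4) solves $h(s)=w-(1+\lambda h(s))$. Thus $1+\lambda h(s)$ is the estimate of the average reward that a relative method subtracts from its targets. The algorithm stores $O(SA)$ numbers and does not use $b_t$.

To state the guarantee, let $\nu_t$ denote either $e_{b_t}$ for all $t$, or P2's mixed action at stage $t$ for all $t$. The *frequency* of a batch is the mean of $\nu_t$ over its stages. The following theorem is proved in Appendix A.1.

**Theorem 1.** *Fix any finite game, any strategy of P2, and either choice of $\nu$. With probability at least $1-\delta$, for every stationary $\bar y$ there are stationary strategies $y_1,\dots,y_n$ such that:*

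1. *$y_t(s_t)$ is the frequency of the batch that contains stage $t$;*
2. *for $s\ne s_t$, $y_t(s)$ is either the frequency of a completed batch at $s$, or $\bar y(s)$;*
3. $\displaystyle \hat r_n\ge\frac1n\sum_{t=1}^ng_C(y_t)-23\varepsilon .$

*In particular, under Assumption 1 and with $C=H$, with probability at least $1-\delta$,*
$$\hat r_n\ge r^c(\pi_n)-23\,\big(H^3SA\iota/n\big)^{1/4}.$$

The error does not depend on $B$. P2 may therefore stand for any number of other players, with any objectives.

Letting $C$ grow removes the need for any knowledge of the game.

**Corollary 1.** *Let P1 perform successive fresh runs of lengths $k=1,2,\dots$, with $C=1+\ln k$ and $\delta=1/(2k^2)$. In every finite game and against every strategy of P2, the following hold with probability 1.*

*(a) Every limit point $(\pi,\xi)$ of $(\pi_n,\hat r_n)$ satisfies $\xi\ge r^c(\pi)$.*

*(b) Let $Y=\prod_sY(s)$ be any product of nonempty closed convex subsets of $\Delta(\mathcal B)$. If, for either choice of $\nu$, we have $\nu_t\in Y(s_t)$ from some stage on, then $\liminf\hat r_n\ge\min_{y\in Y}g(y)$.*

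Taking $Y=\{y\}$ shows that P1 earns at least $g(y)$ against a stationary opponent. One may also let $Y(s)$ consist of the mixtures of the actions that P2 plays infinitely often at $s$, with an arbitrary choice at states visited finitely often. Under Assumption 1, P1 then earns at least the value of the game restricted to these actions. This is an on-policy counterpart of the observed game of [Man04], and it needs no frequency threshold.

## 4 Priced Q-learning

We now suppose that Assumption 1 holds, that P1 knows $s^*$ and $H$, and that P1 observes $b_t$. We improve the rate from $n^{-1/4}$ to $n^{-1/2}$.

The bias caused by $\lambda$ is removed by a change of variables due to Akian and Gaubert [AG13]; see also [AGQS19]. Given weights $\varphi(s)\ge1$, a vector $u$ encodes an average reward and a relative value by
$$\rho=u(s^*)/\varphi(s^*),\qquad h=u-\rho\varphi, \tag{4.5}$$
so that $h(s^*)=0$. For $i=(s,a,b)$ define
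$$G_u(i)=(r+Ph)(i)+\rho\,(\varphi(s)-1)=r(i)+P^\circ u(i)+\rho\,\big(\varphi(s)-1-P^\circ\varphi(i)\big). \tag{4.6}$$
This is nondecreasing in $u$ whenever
$$\varphi(s)\ge1+P^\circ\varphi(i). \tag{4.7}$$
P1 cannot learn weights that satisfy (4.7) at triplets that P2 withholds. It therefore tests (4.7) one triplet at a time, and calls a triplet *cleared* once it passes.

The batches are replaced by two devices. First, $Ph$ is estimated by a telescoping sum of tables, so that a small change in $h$ erases only tables with a small range. This is a multilevel form of the reference-advantage decomposition [ZZJ20]. Second, P1 keeps a price $\theta(s,b)$ for each action of P2. The prices drive the minimizing actions of P1's own matrix games to match P2's actual frequencies. This is a local form of response-based approachability [BS15].

Set $\iota=\ln(8SABn^2/\delta)$, $J=\lceil\log_2n\rceil$, $\kappa_j=H2^{-j}$, $m_0=\lceil8H^2\iota\rceil$ and $\eta=H\sqrt{SB/(2n)}$. Initially $\varphi=1$ and $\theta=0$.

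An *epoch* is a period in which $\varphi$ is constant. At its start, $u(s^*)=\varphi(s^*)$ and $u(s)=\varphi(s)+H$ for $s\ne s^*$. No triplet is cleared, the snapshots $h^0,\dots,h^J$ equal $h$, and the tables $Q^j$ and counters $N^j$ are zero. The prices are never reset. Stage $t$, in state $s=s_t$, has four steps.

1. *Estimate.* For each $j$ with $\|h-h^j\|_\infty>\kappa_j$, set $h^j\leftarrow h$, and zero the tables and counters of level $j$ and, if $j<J$, of level $j+1$. Let $q(i)=6H$ if $i$ is not cleared, and otherwise let
$$q(i)=\min\Big\{6H,\ \kappa_J+\sum_{j=0}^J\Big(Q^j(i)+10\kappa_j\sqrt{\iota/\max\{1,N^j(i)\}}\Big)\Big\}.$$

2. *Play.* Find optimal mixed actions $x_t$ and $z_t$ for P1 and P2 in the matrix game $q(s,a,b)-\theta(s,b)$. Draw $a_t$ from $x_t$.

3. *Update.* Let $Z^0=r_t+h^0(s_{t+1})$, and let $Z^j=(h^j-h^{j-1})(s_{t+1})$ for $j\ge1$. Increase every $N^j(i_t)$ by one, and set
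$$\begin{aligned}
Q^j(i_t)&\leftarrow Q^j(i_t)+\big(Z^j-Q^j(i_t)\big)/N^j(i_t),\\
u(s)&\leftarrow\min\{u(s),\ \mathrm{val}\,q(s,\cdot,\cdot)+\rho\,(\varphi(s)-1)\},\\
\theta(s,\cdot)&\leftarrow\mathrm{clip}_{[-H,H]}\big(\theta(s,\cdot)+\eta\,(e_{b_t}-z_t)\big).
\end{aligned}\tag{4.8}$$

4. *Test.* If this is the $m_0$-th occurrence of $i_t$ in the epoch, average $\varphi(s')1_{\{s'\ne s^*\}}$ over the $m_0$ observed next states $s'$. If the average is at most $\varphi(s)-2$, clear $i_t$. Otherwise increase $\varphi(s)$ by one and start a new epoch.

The algorithm stores $O(SAB\log n)$ numbers and solves two $A\times B$ matrix games per stage. The following theorem is proved in Appendix A.2.

**Theorem 2.** *There is an absolute constant $c$ such that, under Assumption 1 and against every strategy of P2, with probability at least $1-\delta$,*
$$n\,r^c(\pi_n)-\sum_{t=1}^nr_t\ \le\ c\,\Big((SH)^{3/2}\sqrt{ABn\iota}+S^2ABH^4\iota\Big).$$

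Regret of order $\sqrt n$ is unavoidable already in a known game with one state [CL06].

## 5 Dispensing with Often Updates

The previous sections concern the reward that P1 earns. We now turn to learning $Q^*$ from play that P1 does not control. The relative Q-learning algorithm of [Man04], with step size $1/k$ at the $k$-th occurrence of a triplet, is
$$Q(i_t)\leftarrow Q(i_t)+\tfrac1k\big(r_t+\mathrm{val}\,Q(s_{t+1},\cdot,\cdot)-f(Q)-Q(i_t)\big), \tag{5.9}$$
where $f(Q)$ may be any fixed entry of $Q$. Theorem 1 of [Man04] asserts convergence when every triplet has a positive lower frequency. The analyses in [ABB01, YWS24] also require ratios of accumulated step sizes to converge, which [Man04] assumes only for its second algorithm. Some such condition is necessary.

**Proposition 1.** *There are a one-state game and a strategy of P2 for which every triplet has a positive lower frequency and (5.9) does not converge.*

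*Proof.* P1 has one action. P2 has two, with rewards $0$ and $1$. Call the two entries $Q_1$ and $Q_2$, start them at zero, and let $f(Q)=Q_2$. Their increments are
$$-\max\{Q_1,Q_2\}/k\qquad\text{and}\qquad(1+\min\{Q_1,Q_2\}-2Q_2)/k .$$
Fix a large integer $K$ and put $L=\ln K$. In cycle $j$, P2 plays the first action until it has been used $K^j$ times, and then does the same with the second. Both lower frequencies are at least $1/(K+1)$.

The first cycle ends at $(0,1/2)$. In each later block of identical actions, the step sizes sum to a number in $[L-1,L]$. If $Q_1\le1$, a block of the second action divides the distance from $Q_2$ to $(1+Q_1)/2$ by at least $K$. This is because the numerator of its increment vanishes at that point and has slope in $[-2,-1]$.

Suppose that a cycle starts with $|Q_1|\le0.1$ and $|Q_2-1/2|\le0.1$. For large $K$, the next four blocks act as follows.

- The first ends with $Q_1\in[-0.7L,-0.3L]$.
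- The second ends with $-L\le Q_2\le-L/8$.
- In the third, the increment of $Q_1$ lies between $|Q_1|/(6k)$ and $|Q_1|/k$. It therefore ends with $-0.1\le-0.7Le^{-(L-1)/6}\le Q_1\le0$.
- The fourth ends with $|Q_2-1/2|\le0.1$.

The pattern repeats forever, so $Q_2$ does not converge. $\square$

The change of variables (4.5) gives a remedy, because its weights can be learned alongside the values. Keep two tables, $\Psi$ and $U$, with $\Psi=1$ initially. Let $\varphi_t(s)=\max_{a,b}\Psi_t(s,a,b)$ and $u_t(s)=\mathrm{val}\,U_t(s,\cdot,\cdot)$, and define $\rho_t$ and $h_t$ by (4.5). Choose a step size $\alpha_t\in[0,1]$ before $(r_t,s_{t+1})$ is drawn, and update only the current triplet:
$$\begin{aligned}
\Psi(i_t)&\leftarrow\Psi(i_t)+\alpha_t\big(1+\varphi_t(s_{t+1})1_{\{s_{t+1}\ne s^*\}}-\Psi(i_t)\big),\\
U(i_t)&\leftarrow U(i_t)+\alpha_t\big(r_t+h_t(s_{t+1})+\rho_t(\varphi_t(s_t)-1)-U(i_t)\big).
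\end{aligned}\tag{5.10}$$

**Theorem 3.** *Suppose that Assumption 1 holds and that, with probability 1, every triplet $i$ satisfies $\sum_{t:i_t=i}\alpha_t=\infty$ and $\sum_{t:i_t=i}\alpha_t^2<\infty$. Then, with probability 1,*
$$\rho_t\to v\qquad\text{and}\qquad U_t(s,a,b)-\rho_t(\varphi_t(s)-1)\to Q^*(s,a,b).$$

*Proof.* We use [BT96, Proposition 4.5]. It concerns an asynchronous iteration $W_t$, with step sizes as above, whose target is the sum of three terms:

- $F(W_t)$, where $F$ is a contraction in a weighted maximum norm;
- noise with conditional mean zero and conditional variance $O(1+\|W_t\|^2)$;
- an error that is $o(1)(1+\|W_t\|)$ almost surely.

The proposition states that $W_t$ converges almost surely to the fixed point of $F$.

Take $\|W\|=\max|W(s,a,b)|/\tau(s)$. Since $P^\circ\tau\le\tau(s)-1$, the mean map for $\Psi$ contracts with modulus $1-1/H$. Its fixed point is $1+P^\circ\tau$, so $\varphi_t\to\tau$.

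Let $F(U)$ be $G_u$ of (4.6), with $\varphi=\tau$ and $u=\mathrm{val}\,U$. All coefficients in the last expression of (4.6) are then nonnegative, and
$$|F(U)-F(U')|(i)\le\big(P^\circ\tau(i)+\tau(s)-1-P^\circ\tau(i)\big)\|U-U'\|=(\tau(s)-1)\|U-U'\|.$$
Hence $F$ is a contraction. Since $\varphi_t\to\tau$, the mean target in (5.10) differs from $F(U_t)$ by $o(1)\|U_t\|$.

To obtain the variance bound, replace $\varphi_t$ by $\min\{\varphi_t,M\}$ in the recursion for $U$, where $M\ge H$. The modified recursion converges to the fixed point of $F$. It agrees with the original on the event $\sup_t\max\varphi_t\le M$, whose probability tends to 1 as $M\to\infty$. At the fixed point, taking values in (4.6) shows that $(\rho,h)$ solves (2.1). $\square$

With step sizes $1/k$, the only requirement on the play is that every triplet occur infinitely often. The bound $H$ need not be known.

## 6 Concluding Remarks

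Attaining the convex Bayes envelope requires no model, no recurrence and no observation of the opponent's actions. With a recurrent state and observed actions, a model-free learner attains it at the optimal rate in $n$.

Several questions remain. First, we do not know the best rate when the opponent's actions are hidden, and we have not optimized the powers of $S$ and $H$ in Theorem 2. Second, our hull is taken over all of $\Delta(\mathcal S\times\mathcal B)$, and Lemma 1 uses this. Restricting it to frequencies that stationary strategies can generate may give a larger envelope, which we do not claim to attain. Third, Theorem 3 relies on a recurrent state, and it would be useful to have an equally local recursion for all games with a constant value.

## A Appendix

A subscript $t$ denotes the value of a variable when the action of stage $t$ is chosen. Both proofs maintain a stationary strategy $y^\circ$ that records the cause of the latest decrease at each state. It is used only in the analysis.

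### A.1 Proof of Theorem 1

The vectors $h_t$ are nonincreasing and have span at most $C$. Also $h_t\ge-1/\lambda$, by induction, since $w\ge\min h$ and $(-1/\lambda-1)/(1+\lambda)=-1/\lambda$. The total decrease of all coordinates is therefore at most $S/\lambda$.

**Lemma 3.** *With probability at least $1-\delta$, every completed batch, with state $s$, frequency $z$ and last stage $\ell$, satisfies*
$$w\ge\max_a\,(r+Ph_\ell)(s,a,z). \tag{A.11}$$

*Proof.* At each stage, imagine that $b_t$ is drawn first, and that a reward and a next state are then drawn for every action $a$. This gives targets $X_t(a)$ that are conditionally independent of $a_t$, with $X_t=X_t(a_t)$.

Against adaptively chosen payoffs in $[0,1]$, Exp3.P tuned for failure probability $\delta'$ has regret at most $5.15\sqrt{mA\ln(A/\delta')}$ with probability at least $1-\delta'$ [BC12, Section 3.2]. Here $\ln(A/\delta')=\iota$. Next, by the Azuma–Hoeffding inequality, for each $a$ the sums over a batch satisfy
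$$\sum_tX_t(a)\ge\sum_t(r+Ph_t)(s,a,\nu_t)-(C+1)\sqrt{m\iota/2},$$
except with probability $e^{-\iota}$. This holds for either choice of $\nu$.

There are at most $n$ batches. With probability at least $1-\delta$, each completed batch therefore satisfies
$$\frac1m\sum_tX_t\ge\max_a\frac1m\sum_t(r+Ph_t)(s,a,\nu_t)-6(C+1)\sqrt{A\iota/m}.$$
The last term is at most $12\varepsilon$, and $h_t\ge h_\ell$ throughout the batch. $\square$

Assume from now on that the event of Lemma 3 holds. Start with $y^\circ=\bar y$. Whenever the first assignment in (3.4) strictly lowers $h(s)$, replace $y^\circ(s)$ by the frequency of the batch just completed. Call $s$ *capped* if $h(s)=C+\min h$.

**Lemma 4.** *At all times, every state $s$ that is not capped satisfies*
$$(T_{y^\circ}h-h)(s)\le1+\lambda h(s). \tag{A.12}$$

*Proof.* Initially $h=0$, and (A.12) follows from $r\le1$. Suppose that the first assignment lowers $h(s)$. The second assignment does not change this coordinate, so afterwards $w=h(s)+1+\lambda h(s)$. Then (A.11) and monotonicity give (A.12) at $s$.

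Any other coordinate that is lowered becomes capped. An unchanged coordinate that satisfied (A.12) still does, because $h$ has not increased. An unchanged coordinate that was capped is still capped, because a decrease in $\min h$ would have lowered it. $\square$

**Lemma 5.** *Consider a completed batch with state $s$, frequency $z$ and last stage $\ell$. Let $y$ equal $y^\circ_\ell$, except that $y(s)=z$. Then*
$$g_C(y)\le w-h_\ell(s)+2\big(h_\ell(s)-h_{\ell+1}(s)\big)+\varepsilon .$$

*Proof.* Let $\psi$ attain the maximum in (2.2), and write $h=h_\ell$. Some minimizer $\sigma$ of $h-\psi$ is not capped. Indeed, if a capped state is a minimizer, then so is any state at which $h$ is smallest, since $\mathrm{sp}(\psi)\le C$.

By Lemma 2, $g_C(y)\le(T_yh-h)(\sigma)$. If $\sigma=s$, this is at most $w-h(s)$ by (A.11). Otherwise, by Lemma 4, it is at most $1+\lambda h(\sigma)\le1+\lambda h(s)+\lambda C$. Thus
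$$g_C(y)\le\max\{w-h(s),\ 1+\lambda h(s)\}+\varepsilon .$$
By (3.4), the maximum equals $w-h_\ell(s)+(1+\lambda)(h_\ell(s)-h_{\ell+1}(s))$. Finally $\lambda\le1$. $\square$

**Proof of Theorem 1:** For a stage in a completed batch, let $y_t$ be the strategy of Lemma 5. For a stage in an unfinished batch, let $y_t$ equal the frequency of that batch at $s_t$, and $\bar y$ elsewhere. Items 1 and 2 then hold.

For a completed batch at $s$, let $D$ be the decrease of $h(s)$ from the start of its first stage to the end of its last. Lemma 5 and the definition of $w$ give
$$\sum_{t\in\text{batch}}g_C(y_t)\le\sum_{t\in\text{batch}}\big(X_t-h_t(s_t)\big)+13\varepsilon m+2mD .$$
The numbers $D$ sum to at most $S/\lambda$. At most $Sm$ stages lie in unfinished batches, and each of them satisfies $g_C(y_t)\le1\le X_t-h_t(s_t)+C+1$. Moreover,
$$\sum_{t=1}^n\big(X_t-h_t(s_t)-r_t\big)=h_{n+1}(s_{n+1})+\sum_{t=1}^n(h_t-h_{t+1})(s_{t+1})\le S/\lambda .$$
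Using $1\le C\le1/\lambda$, we obtain
$$\sum_t\big(g_C(y_t)-r_t\big)\le13\varepsilon n+\frac{(2m+1)S}\lambda+(C+1)Sm\le13\varepsilon n+\frac{5mS}\lambda .$$
Since $m\le2C^2A\iota/\varepsilon^2$, the last term is at most $10C^3SA\iota/\varepsilon^3=10\varepsilon n$. This proves item 3.

For the final assertion take $\nu_t=e_{b_t}$. Item 1 implies (2.3), and $g_H=g$, so Lemma 1 applies. $\square$

**Proof of Corollary 1:** By the Borel–Cantelli lemma, the conclusion of Theorem 1 holds for both choices of $\nu$ in all but finitely many runs. The errors tend to zero, and the current run occupies $o(n)$ of the first $n$ stages. Hence, for each fixed $C$,
$$\hat r_n\ge\frac1n\sum_{t\le n}g_C(y_t)-o(1). \tag{A.13}$$
In the exceptional runs and in the current run, we take $y_t(s_t)=\nu_t$ and $y_t=\bar y$ elsewhere.

For (a), let $\mathcal K_C$ be the convex hull of the pairs $(\mu,\xi)$ such that $g_C(y)\le\xi\le1$ for some $y$ compatible with $\mu$. This set is compact. By (A.13) and the decomposition in Lemma 1, every limit point $(\pi,\xi)$ lies in every $\mathcal K_C$.

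For each integer $C$, use Carathéodory's theorem to write $(\pi,\xi)$ as a mixture of $SB+1$ such pairs. Pass to a subsequence on which the weights, the pairs and the strategies converge. Each limiting strategy $y_k$ is compatible with the limiting $\mu_k$. It satisfies $g_C(y_k)\le\xi_k$ for every fixed $C$, by continuity and monotonicity in $C$. Thus $\xi_k\ge g(y_k)\ge r^c(\mu_k)$, and convexity gives $\xi\ge r^c(\pi)$.

For (b), choose $\bar y\in Y$. By convexity of the sets $Y(s)$, we have $y_t\in Y$ in all late runs. So (A.13) gives $\liminf\hat r_n\ge\min_Yg_C$ for every $C$. Since $Y$ is compact and the continuous functions $g_C$ increase to $g$, these minima increase to $\min_Yg$. $\square$

### A.2 Proof of Theorem 2

We say that a *deviation* occurs in either of two cases:

- an average in step 4 differs from $P^\circ\varphi(i)$ by more than 1;
- an entry $Q^j(i)$ with $N^j(i)\ge1$ differs from the mean of its target by more than $10\kappa_j\sqrt{\iota/N^j(i)}$.

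**Lemma 6.** *Until the first deviation, the following hold.*

1. *$\varphi\le4\tau$, there are at most $4SH$ epochs, and every cleared triplet satisfies (4.7).*
2. *$0\le u\le5H$, $\ 0\le\rho\le1$, and $-4H\le h\le5H$.*
3. *$0\le q(i)-(r+Ph)(i)\le10H$. If $i$ is cleared, the difference is also at most*
$$2\kappa_J+20\sum_j\kappa_j\sqrt{\iota/\max\{1,N^j(i)\}} .$$

*The probability that a deviation occurs in $n$ stages is at most $\delta/2$.*

*Proof.* We argue by induction on the stage. A passed test gives $P^\circ\varphi(i)\le\varphi(s)-1$. A failed test gives
$$\varphi(s)<P^\circ\varphi(i)+3\le4P^\circ\tau(i)+3\le4\tau(s)-1,$$
so the increase preserves $\varphi\le4\tau\le4H$. This proves item 1.

Item 2 holds at the start of an epoch. Given item 2, the targets of level $j$ lie in an interval of length $10\kappa_j$ that contains zero. For $j\ge1$ this follows from $\|h^j-h^{j-1}\|_\infty\le3\kappa_j$. The means of the targets sum to $r+Ph^J$, which is within $\kappa_J$ of $r+Ph$. Also $-4H\le r+Ph\le6H$. These facts give item 3, including when a counter is zero.

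For a cleared triplet, item 3, (4.6) and (4.7) give $q(i)+\rho(\varphi(s)-1)\ge G_u(i)\ge0$. The left side is also nonnegative for an uncleared triplet. So (4.8) preserves $u\ge0$. Since $u$ does not increase within an epoch, item 2 follows for the next stage.

It remains to bound the probability of a first deviation. Each average starts at one of $n$ stages, and its target function is fixed at that stage. It is then formed from the subsequent independent samples of one triplet. Hoeffding's inequality, with the ranges found above, bounds the probability by
$$2SABn\,e^{-\iota}+2(J+1)SABn^2e^{-2\iota}\le\delta/2 .\qquad\square$$

Assume from now on that there is no deviation. Let $d_t$ be the decrease of $u(s_t)$ in (4.8), that is,
$$d_t=\big(h_t(s_t)+\rho_t-\mathrm{val}\,q_t(s_t,\cdot,\cdot)\big)^+ . \tag{A.14}$$
In one epoch, $\sum_td_t\le5SH$ and $\rho$ decreases by at most 1. So the total variation of $h$ in the maximum norm is at most $5SH+4H\le9SH$ per epoch. Over the whole run, counting the changes of epoch,
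$$\sum_td_t+\sum_t\|h_{t+1}-h_t\|_\infty=O(S^2H^2). \tag{A.15}$$

**Lemma 7.** *For every stage $t$ there is a stationary strategy $y_t$ with $y_t(s_t)=z_t$ and*
$$g(y_t)\le\max_aq_t(s_t,a,z_t)-h_t(s_t)+d_t .$$

*Proof.* Call a state *lowered* if its coordinate of $u$ has decreased earlier in the current epoch. For such a state $s$, let $k<t$ be the stage of its latest decrease. Let $y^\circ(s)$ be optimal for P2 in $q_k(s,\cdot,\cdot)$, so that
$$u_t(s)=\max_aq_k(s,a,y^\circ(s))+\rho_k(\varphi(s)-1).$$

Every triplet $i$ at $s$ satisfies $G_{u_t}(i)\le q_k(i)+\rho_k(\varphi(s)-1)$. If $i$ was already cleared at stage $k$, this follows from $G_{u_t}(i)\le G_{u_k}(i)$ and Lemma 6. Otherwise it follows from $r+Ph_t\le6H=q_k(i)$ and $\rho_t\le\rho_k$. Hence $\max_aG_{u_t}(s,a,y^\circ(s))\le u_t(s)$. By (4.5) and (4.6), this says that
$$(T_{y^\circ}h_t-h_t)(s)\le\rho_t\quad\text{at every lowered state } s. \tag{A.16}$$

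Define $y^\circ$ arbitrarily at the other states. Let $y=y_t$ equal $y^\circ$, except that $y(s_t)=z_t$.

A state $s\ne s^*$ that is not lowered has $h_t(s)=H+(1-\rho_t)\varphi(s)\ge h^y(s)$, while $h_t(s^*)=h^y(s^*)=0$. So $h_t-h^y$ has a minimizer $\sigma$ that is lowered or equals $s^*$. By Lemma 2, $g(y)\le(T_yh_t-h_t)(\sigma)$. There are three cases.

- If $\sigma=s_t$, then $g(y)\le\max_aq_t(s_t,a,z_t)-h_t(s_t)$ by Lemma 6.
- If $\sigma\ne s_t$ is lowered, then $g(y)\le\rho_t$ by (A.16).
- If $\sigma=s^*$ is not lowered, then $g(y)\le1=\rho_t$.

Finally, (A.14) gives $\rho_t\le\max_aq_t(s_t,a,z_t)-h_t(s_t)+d_t$. $\square$

Write $R=(SH)^{3/2}\sqrt{ABn\iota}+S^2ABH^4\iota$.

**Lemma 8.** *Outside a further event of probability at most $\delta/2$,*
$$\sum_t\big(q_t(s_t,x_t,b_t)-h_t(s_t)\big)\le\sum_tr_t+O(R).$$

*Proof.* The summand on the left is the sum of $r_t$ and three terms:
$$\begin{aligned}
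M_t&=q_t(s_t,x_t,b_t)-q_t(i_t)+(r+Ph_t)(i_t)-r_t-h_t(s_{t+1}),\\
V_t&=h_t(s_{t+1})-h_t(s_t),\\
E_t&=q_t(i_t)-(r+Ph_t)(i_t).
\end{aligned}$$
The $M_t$, stopped after the first deviation, are martingale differences of size $O(H)$. Their sum is $O(H\sqrt{n\iota})$, except with probability $\delta/2$. The $V_t$ telescope, and their sum is $O(S^2H^2)$ by (A.15).

An uncleared triplet is played at most $4SH\cdot SAB\cdot m_0$ times in total. By Lemma 6, these stages contribute $O(S^2ABH^4\iota)$ to $\sum_tE_t$.

Snapshot $j$ is refreshed at most $9SH/\kappa_j=9S2^j$ times per epoch. So the run is divided into $O(S^2H2^j)$ periods in which table $j$ is not erased. A triplet that is played $k$ times in such a period contributes at most $2\sqrt k$ to $\sum_t\max\{1,N_t^j(i_t)\}^{-1/2}$. By the Cauchy–Schwarz inequality, the whole sum is $O(\sqrt{S^3ABH2^jn})$. The cleared triplets therefore contribute at most
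$$2n\kappa_J+O\Big(\sum_jH2^{-j}\sqrt{S^3ABH2^jn\iota}\Big)=O\big((SH)^{3/2}\sqrt{ABn\iota}\big)$$
to $\sum_tE_t$. $\square$

**Proof of Theorem 2:** Since $(x_t,z_t)$ is a saddle point of the priced matrix game,
$$q_t(s_t,x_t,b_t)\ge\max_aq_t(s_t,a,z_t)+\langle\theta_t(s_t,\cdot),\,e_{b_t}-z_t\rangle . \tag{A.17}$$

The prices perform projected gradient ascent on $[-H,H]^{\mathcal S\times\mathcal B}$, starting from zero, with gradients of squared norm at most 2. The regret against any point of this box is at most $SBH^2/(2\eta)+\eta n=H\sqrt{2SBn}$ [Zin03]. Put $D_s=\sum_{t:s_t=s}(e_{b_t}-z_t)$. Comparing with the best point gives
$$\sum_t\langle\theta_t(s_t,\cdot),\,e_{b_t}-z_t\rangle\ge H\sum_s\|D_s\|_1-H\sqrt{2SBn}.$$
Combining this with (A.15), (A.17) and Lemmas 7 and 8, we obtain
$$\sum_tr_t\ge\sum_tg(y_t)+H\sum_s\|D_s\|_1-O(R). \tag{A.18}$$

We now correct the $y_t$ so that (2.3) holds exactly. Fix $s$. For each $b$ with $D_s(b)<0$, shrink the $b$-coordinates of all $z_t$ with $s_t=s$ by a common factor, removing total mass $|D_s(b)|$. Within each $z_t$, give the removed mass to the coordinates with $D_s(b)>0$, in proportion to $D_s(b)$. Call the result $z_t'$. Then
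$$\sum_{t:s_t=s}z_t'=\sum_{t:s_t=s}e_{b_t},\qquad\sum_{t:s_t=s}\|z_t'-z_t\|_1=\|D_s\|_1 .$$

Let $y_t'$ equal $y_t$, except that $y_t'(s_t)=z_t'$. Using $\psi=h^{y_t'}$ in (2.2), whose span is at most $H$, gives
$$g(y_t)\ge g(y_t')-\tfrac{1+H}2\|z_t'-z_t\|_1\ge g(y_t')-H\|z_t'-z_t\|_1 .$$
Thus (A.18) yields $\sum_tr_t\ge\sum_tg(y_t')-O(R)$. The strategies $y_t'$ satisfy (2.3), so Lemma 1 gives $\sum_tr_t\ge n\,r^c(\pi_n)-O(R)$. $\square$
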